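# Active learning in a limited number of rounds and application to boundary estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the active learning of a set when the $n$ label queries must be submitted in $k$ rounds. For every class with bracketing entropy of order $\rho^{-1/\gamma}$ we give a procedure with error of order $n^{-e_k}$, where $e_k=1-1/(1+\gamma+\dots+\gamma^k)$. We prove that this is the minimax rate, for every $k$, on the box-counting class and on the sets lying between two Hölder graphs. Bounded label noise multiplies the rate by a power of $\log n$, which we determine exactly. To come within logarithmic factors of the fully sequential rate, one needs of order $\log\log n$ rounds if $\gamma\ne1$. One needs of order $\log n/\log\log n$ rounds if $\gamma=1$, a case that includes planar box-counting images. As an application, we show that the two-round exponent of Castro, Willett and Nowak for piecewise constant regression is optimal on the whole class, and is attained without their cusp-free assumption.

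## 1. Introduction

We consider the problem of recovering a subset $G$ of a known probability space $(\mathcal X,\mu)$ from the labels of chosen points. In image segmentation, $\mathcal X=[0,1]^d$, $\mu$ is the Lebesgue measure and $G$ is the object in the image.

A *$k$-round procedure with budget $n$* submits $k$ successive lists of points, of total length at most $n$, and then outputs a set $\hat G$. A point may be repeated. Each list, including its length, may depend on private randomness and on the labels returned for the earlier lists. Thus $k=1$ is a non-adaptive design and $k=n$ is unrestricted active learning.

**Assumption 1.** A query at $x$ returns $1_G(x)$, flipped with probability $\eta(x)$, independently of the other queries. The function $\eta$ is unknown and bounded by a known $p<1/2$.

For a class $\mathcal C$ of sets, the minimax risk in $k$ rounds is

$$\mathcal R_k(n,\mathcal C)=\inf_{\hat G}\ \sup_{G\in\mathcal C,\ \eta\le p}\ \mathbb E\,\mu(\hat G\triangle G).$$

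Under Assumption 1 this is the minimax excess classification risk, up to a factor $1-2p$.

**The problem of rounds.** The two extreme values of $k$ have been studied for a long time. For boundaries of smoothness $\alpha$ in dimension $d$, put $\gamma=\alpha/(d-1)$. One round gives the rate $n^{-\gamma/(1+\gamma)}$ [12]. When the boundary is a single graph, unrestricted sampling gives $n^{-\gamma}$ up to logarithms [3, 11].

The box-counting class [17] corresponds to $\gamma=1/(d-1)$. For it, Dasarathy, Nowak and Zhu [5] obtain the exponent $1/(d-1)$ with a sequential algorithm, under additional conditions on the components of $G$. In regression, Castro, Willett and Nowak [4] prove the lower bound $n^{-1/(d-1)}$. They also give a two-round method with risk

$$\left(\frac{\log n}{n}\right)^{1/(d-1+1/d)} \tag{1}$$

for "cusp-free" boundaries, and they note that further rounds bring the exponent close to $1/(d-1)$.

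These works leave open whether (1) is the best that two rounds can do, and how many rounds the sequential rate requires. We know of no earlier lower bound for these classes that uses a restriction to $k\ge2$ rounds.

**The rates.** Set $\Gamma_0=0$ and

$$\Gamma_k=\gamma+\dots+\gamma^k,\qquad e_k=\frac{\Gamma_k}{1+\Gamma_k},\qquad a_k=\frac{\Gamma_k-\gamma}{1+\Gamma_k}.$$

For the box-counting class, for the sets between two Hölder graphs, and for every fixed $k$, we prove

$$\mathcal R_k(n,\mathcal C)\asymp\begin{cases}n^{-e_k}&\text{if }p=0,\\ n^{-e_k}(\log n)^{a_k}&\text{if }0<p<1/2.\end{cases}$$

Here $\asymp$ means equality up to constant factors. For example, for noisy planar box-counting images, one, two and three rounds give

$$n^{-1/2},\qquad n^{-2/3}(\log n)^{1/3},\qquad n^{-3/4}(\log n)^{1/2}.$$

**Motivation.** A round may be a flight over a scene or a batch of items sent to an annotator, and it often costs much more than a label. The same constraint has been studied in change-point estimation [13] and in bandit problems, where $\log\log n$ batches suffice for the minimax regret [6, 16].

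**Organization.** Section 2 gives the algorithm and the two main theorems. Section 3 determines the number of rounds needed to approach the sequential rate. Section 4 treats piecewise constant regression, Section 5 concludes, and Section 6 contains the proofs. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Algorithm and main results

### 2.1 Segmentation by successive brackets

A *bracket* is a pair of measurable sets $B^-\subset B^+$. It assigns the label 1 on $B^-$ and the label 0 outside $B^+$, and it leaves its *gap* $B^+\setminus B^-$ undecided. It *contains* $G$ if $B^-\subset G\subset B^+$.

**Assumption 2.** There are $H,\gamma>0$ such that, for every $\rho\in(0,1]$, some family $\mathcal M_\rho$ of brackets has the following properties: all gaps have measure at most $\rho$, every $G\in\mathcal C$ is contained in one of the brackets, and $\log|\mathcal M_\rho|\le H\rho^{-1/\gamma}$.

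The upper and lower bounds use the same scales. For $t\ge1$ and $m\ge t^{1+\gamma}$, define

$$R=\left(\frac m{t^{1+\gamma}}\right)^{1/(1+\Gamma_k)},\qquad \rho_i=R^{-\Gamma_i}\quad(0\le i<k),\qquad \rho_k=\varepsilon=t^{-\gamma}R^{-\Gamma_k}=t^{a_k}m^{-e_k}. \tag{2}$$

Then $\rho_0=1$ and $\rho_{i-1}/\rho_i\ge R^{\gamma^i}\ge1$. Since $\Gamma_i/\gamma=1+\Gamma_{i-1}$ and $\varepsilon m=tR$, we have

$$\rho_{i-1}\,\rho_i^{-1/\gamma}=\begin{cases}\varepsilon m/t&\text{if }1\le i<k,\\ \varepsilon m&\text{if }i=k.\end{cases} \tag{3}$$

The algorithm uses $m=n/k$. It takes $t=1$ if $p=0$, and $t=\lceil4\log n/(1-2p)^2\rceil$ otherwise. It starts with the undecided region $U_0=\mathcal X$, and stops early if this region becomes a null set.

- **Round $i<k$.** Draw $\lfloor m/t\rfloor$ points from $\mu(\cdot\mid U_{i-1})$. Query each one $t$ times and take the majority label. Choose a bracket of $\mathcal M_{\rho_i}$ that contradicts none of these labels, or any bracket of $\mathcal M_{\rho_i}$ if there is no such choice. Its decisions on $U_{i-1}$ are final. Let $U_i$ be the intersection of its gap with $U_{i-1}$.
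- **Round $k$.** Draw $\lfloor m\rfloor$ points from $\mu(\cdot\mid U_{k-1})$ and query each one once. Label $U_{k-1}$ by a set $B^-$ from $\mathcal M_\varepsilon$ with the fewest errors on this sample.

Querying where a partial classifier abstains is a known principle; see Zhang and Chaudhuri [18]. Here it is useful because a bracket containing $G$ makes no error at all. A coarse family of brackets can therefore be learned to the final accuracy $\varepsilon$, although its gaps are much larger than $\varepsilon$.

### 2.2 Two classes of $d$-dimensional images

Let $\mathcal X=[0,1]^d$, $d\ge2$, with the Lebesgue measure.

**Definition 1.** The class $\mathcal S(\alpha)$ consists of the sets

$$\{(u,y)\in[0,1]^{d-1}\times[0,1]:\ g_1(u)\le y<g_2(u)\}$$

with $\|g_1\|_{C^\alpha},\|g_2\|_{C^\alpha}\le1$. With $r=\lceil\alpha\rceil-1$, this bound means that the partial derivatives of order at most $r$ are bounded by 1, and that those of order $r$ are $(\alpha-r)$-Hölder with constant 1 for the sup distance.

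**Definition 2.** The box-counting class $\mathcal B(\beta)$ consists of the sets whose boundary meets at most $\beta2^{j(d-1)}$ closed dyadic cubes of side $2^{-j}$, for every $j\ge0$. We take $\beta\ge6$.

A 1-Lipschitz graph meets at most three cubes in each column, so $\mathcal S(1)\subset\mathcal B(\beta)$.

The class $\mathcal S(\alpha)$ satisfies Assumption 2 with $\gamma=\alpha/(d-1)$. Indeed, the Hölder ball has a sup-norm $\delta$-net of log-cardinality at most $C\delta^{-(d-1)/\alpha}$ [10]. Shifting two functions of the net by $\pm\delta$ gives a bracket whose gap has measure at most $4\delta$.

The class $\mathcal B(\beta)$ satisfies Assumption 2 with $\gamma=1/(d-1)$. Split recursively the dyadic cubes that meet $\partial G$, down to depth $j$. Label each node "split", "inside", "outside" or, at depth $j$ only, "mixed". This gives a bracket whose gap has measure at most $\beta2^{-j}$, described by at most $C2^{j(d-1)}$ symbols. Dyadic partitions with pure and mixed labels were used in segmentation by Kolaczyk, Ju and Gopal [9].

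### 2.3 The general upper bound

Write $L_n=1$ if $p=0$ and $L_n=\log n$ if $p>0$.

**Theorem 1.** *Under Assumptions 1 and 2 there is $C=C(H,\gamma,p)$ such that, for all $n\ge3$ and $k\ge1$,*

$$\mathcal R_k(n,\mathcal C)\le C\,k^2\,L_n^{a_k}\,n^{-e_k}.$$

The proof is in Section 6.2. We make three comments on the assumptions.

- No condition is placed on the shape, size or separation of the components of $G$, and no disagreement coefficient appears.
- The procedure needs $\gamma$ and the families $\mathcal M_\rho$. We do not address adaptation.
- The logarithm comes from the repetitions in the first $k-1$ rounds. The next theorem shows that it cannot be removed.

### 2.4 Back to the images: the lower bound

**Theorem 2.** *Let $d\ge2$, $\alpha>0$ and $\gamma=\alpha/(d-1)$.*

*(i) There is $c=c(d,\alpha)$ such that, for all $n,k\ge1$ and even when $p=0$,*

$$\mathcal R_k(n,\mathcal S(\alpha))\ge c\,k^{-\lceil\alpha\rceil-2}\,n^{-e_k}.$$

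*(ii) If $p>0$, there is $c=c(d,\alpha,p,k)$ such that, for all large $n$,*

$$\mathcal R_k(n,\mathcal S(\alpha))\ge c\,(\log n)^{a_k}\,n^{-e_k}.$$

*The bound (ii) also holds when the answers have a fixed law $P_1$ in $G$ and a fixed law $P_0$ outside $G$, provided that $P_1\ll P_0$ and $\kappa=\int(dP_1/dP_0)^2\,dP_0<\infty$. The constant then depends on $\kappa$ in place of $p$.*

Theorems 1 and 2, with the inclusion $\mathcal S(1)\subset\mathcal B(\beta)$, give the announced rates.

**Corollary 1.** *Let $\mathcal C=\mathcal S(\alpha)$ with $\gamma=\alpha/(d-1)$, or $\mathcal C=\mathcal B(\beta)$ with $\gamma=1/(d-1)$. For every fixed $k\ge1$ and $p\in[0,1/2)$, as $n\to\infty$,*

$$\mathcal R_k(n,\mathcal C)\asymp L_n^{a_k}\,n^{-e_k}.$$

**Remark 1.** The sequence $e_k$ is strictly increasing, so each additional round improves the rate polynomially. Also $a_1=0$, while $a_k>0$ for $k\ge2$. Bounded noise thus leaves the one-round rate unchanged and changes the rate for every other fixed number of rounds.

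## 3. Handling a growing number of rounds

Let $\mathcal C$ be either class of Corollary 1. The exponents $e_k$ converge to $e_\infty=\min(\gamma,1)$. Let $k^*(n)$ be the smallest $k$ such that

$$\mathcal R_k(n,\mathcal C)\le n^{-e_\infty}\log^4n.$$

**Corollary 2.** *We have $\mathcal R_k(n,\mathcal C)\ge c\,n^{-e_\infty}$ for all $k$ and $n$. Moreover, as $n\to\infty$,*

$$k^*(n)\sim\frac{\log\log n}{|\log\gamma|}\quad\text{if }\gamma\ne1,\qquad\qquad k^*(n)\asymp\frac{\log n}{\log\log n}\quad\text{if }\gamma=1.$$

In particular, the box-counting class needs far more rounds in the plane than in any higher dimension.

**Remark 2.** The usual model of a single graph does not show this effect. Let $d=2$, $p=0$ and $G=\{y<g(u)\}$ with $g$ 1-Lipschitz. Suppose $g$ is known uniformly within $\rho\in[1/m,1]$. Then $m$ queries, spread evenly across this band on about $\sqrt{m/\rho}$ equally spaced vertical lines, determine $g$ within $C\sqrt{\rho/m}$.

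Hence $k$ rounds give error $O((n/k)^{-(1-2^{-k})})$, and $\log_2\log n$ rounds suffice to reach $1/n$ up to logarithms. For the set between *two* Lipschitz graphs, Corollary 2 requires of order $\log n/\log\log n$ rounds.

## 4. Application to piecewise constant regression

Let $PC(\beta)$, $\beta\ge6$, be the class of functions $f:[0,1]^d\to[-1,1]$ with the following property. For every $j$, the set of points where $f$ is not locally constant meets at most $\beta2^{j(d-1)}$ closed dyadic cubes of side $2^{-j}$. A query at $x$ returns $f(x)$ plus an independent standard Gaussian variable. Up to normalization, this is the model of [4]. The number of pieces and the sizes of the jumps are unrestricted.

**Theorem 3.** *Let $d\ge2$, $\gamma=1/(d-1)$, and fix $k$. For all large $n$,*

$$c\,n^{-e_k}(\log n)^{a_k}\le\inf_{\hat f}\sup_{f\in PC(\beta)}\mathbb E\|\hat f-f\|_2^2\le C\,n^{-e_k}\log^5n,$$

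*where the infimum is over $k$-round procedures with budget $n$.*

For $k=2$ we get $e_2=1/(d-1+1/d)$. The exponent in (1) is therefore the minimax exponent for two rounds on the whole class. Our lower bound uses thin sets, so it makes no claim about the cusp-free subclass.

## 5. Conclusion

We determined the minimax rate of active learning for every fixed number of rounds, with and without bounded noise, on the box-counting class and on sets between two Hölder graphs. The upper bound needs only a bracketing entropy condition, and the lower bound shows that this condition alone can give nothing better. The value $\gamma=1$ is critical for the number of rounds. Two gaps remain: a polynomial factor in $k$ in the constants, and a logarithmic factor in Theorem 3.

## 6. Technical results and proofs

### 6.1 A general lower bound for search in $k$ rounds

Consider a rooted tree of depth $k+1$ with $b_j$ nodes at depth $j$, in which nodes of equal depth have equally many children. Let $Q_0\ge\dots\ge Q_{k+1}=1$ be powers of two. Each node $v$ of depth $j\le k$ carries a digit $Z_v$, uniform on $\{0,\dots,Q_j/Q_{j+1}-1\}$. Each leaf $\ell$ carries a fair bit $\omega_\ell$. All these variables are independent.

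A *site* is a pair $(\ell,z)$, where $\ell$ is a leaf and $z=(z_0,\dots,z_k)$ is a possible sequence of digits. The site is *marked* if $z$ is the sequence read on the path from the root to $\ell$. It is *positive* if it is marked and $\omega_\ell=1$.

A query at a positive site returns an independent draw from $P_1$. Any other query returns an independent draw from $P_0$. A *hit* is a query at a marked site, and a query is *below* $v$ if its leaf is in the subtree of $v$. Queries are counted with multiplicity.

**Lemma 1.** *Let $t\ge1$ be an integer. Suppose that*

$$400kn\le t\,b_iQ_{i-1}\ \text{ and }\ t\,b_i\le b_{i+1}\quad(1\le i<k),\qquad 400kn\le b_{k+1}Q_{k-1}. \tag{4}$$

*Suppose also that either $t=1$, or $\kappa<\infty$ and*

$$t\kappa^t\le Q_k/(32k^2). \tag{5}$$

*Then every $k$-round strategy with budget $n$ leaves, in expectation, at least half of the marked sites unqueried.*

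The proof goes down one level of the tree per round, in the spirit of round elimination [15]. Noise is handled by a truncated second moment, as in sparse detection [8]. The logarithmic cost of locating sparse signals non-adaptively is known [7]. The difficulty here is that weak evidence from one round can be followed up in the next.

*Proof.* We may assume that the strategy is deterministic. Let $T_i$ be the transcript of the first $i$ rounds, so that $T_{i-1}$ determines the queries of round $i$. Fix a leaf, with path $v_0,\dots,v_{k+1}$.

For $1\le i<k$, let $N_i^*$ be the number of queries of round $i$ that are below $v_i$ and satisfy $(z_0,\dots,z_i)=(Z_{v_0},\dots,Z_{v_i})$. Let $A_i$ be the event that

- round $i$ has fewer than $t$ hits below $v_i$,
- round $i$ has no hit below $v_{i+1}$, and
- $N_i^*<tQ_{i+1}$.

Let $A_k$ be the event that round $k$ has no hit below $v_{k+1}$. Put $F_i=A_1\cap\dots\cap A_i$, with $F_0$ the sure event. On $F_k$, the marked site of the fixed leaf is never queried.

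For $0\le i<k$, let $\mathbb P^i$ be the law of the experiment in which all queries below $v_i$ are answered from $P_0$. Under $\mathbb P^i$, the variables in the subtree of $v_i$, including $Z_{v_i}$, are independent of the transcript and the remaining variables. Let $\Theta_i$ be the collection of all variables except those in the subtrees of the siblings of $v_{i+1}$.

**Step 1.** We claim that, for $0\le i<k$ and every event $W$ determined by $(\Theta_i,T_i)$,

$$\mathbb P(W\cap F_i)\le\mathbb P^i(W)+\frac1{4k}. \tag{6}$$

For $i=0$ this is immediate. Let $i\ge1$. On $F_i$ there is no hit below $v_i$ before round $i$. If $t=1$ there is none in round $i$ either. The two laws of the variables and $T_i$ then agree on $F_i$, and (6) follows.

Now let $t>1$. For each sibling $w$ of $v_{i+1}$, let $\theta_w$ denote the variables in its subtree. Let $S_w$ be the set of queries of round $i$ at positive sites below $w$ if there are fewer than $t$ of them, and let $S_w=\emptyset$ otherwise. Writing $Y_x$ for the answer to the query $x$, put

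$$\Lambda_w=\prod_{x\in S_w}\frac{dP_1}{dP_0}(Y_x).$$

On $F_i$, the density of $\mathbb P$ with respect to $\mathbb P^i$, on the variables and $T_i$, equals $\prod_w\Lambda_w$. Under $\mathbb P^i$, the $\theta_w$ are independent of each other and of $(\Theta_i,T_i)$. Let $\bar\Lambda_w$ be the average of $\Lambda_w$ over $\theta_w$, and let $\bar\Lambda=\prod_w\bar\Lambda_w$. Since $N_i^*$ is determined by $(\Theta_i,T_{i-1})$,

$$\mathbb P(W\cap F_i)\le\mathbb E^i\big[1_W1_{\{N_i^*<tQ_{i+1}\}}\bar\Lambda\big]\le\mathbb P^i(W)+\mathbb E^i\big[1_{\{N_i^*<tQ_{i+1}\}}|\bar\Lambda-1|\big]. \tag{7}$$

Condition on $(\Theta_i,T_{i-1})$. The answers of round $i$ below $v_i$ are independent with law $P_0$. Hence the $\bar\Lambda_w$ are independent with mean 1.

Let $S_w'$ be defined from an independent copy of $\theta_w$, and let $N_{i,w}^*$ count the queries below $w$ that contribute to $N_i^*$. Only these queries can belong to $S_w$, and each does so with probability at most $1/Q_{i+1}$. Therefore, conditionally,

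$$\mathbb E^i\bar\Lambda_w^2=\mathbb E\,\kappa^{|S_w\cap S_w'|}\le1+\kappa^t\,\mathbb P(S_w\cap S_w'\ne\emptyset)\le1+\frac{\kappa^tN_{i,w}^*}{Q_{i+1}^2}.$$

If $N_i^*<tQ_{i+1}$, then (5) and $Q_{i+1}\ge Q_k$ give

$$\mathbb E^i\bar\Lambda^2\le\exp\left(\frac{t\kappa^t}{Q_{i+1}}\right)\le\exp\left(\frac1{32k^2}\right)\le1+\frac1{16k^2}.$$

By the Cauchy–Schwarz inequality, the last term of (7) is at most $1/(4k)$. This proves (6).

**Step 2.** For $i<k$, let $E_i$ be the event that round $i$ has at most $16n/b_j$ queries below $v_j$, for both $j=i$ and $j=i+1$. Let $E_k$ be the event that round $k$ has at most $16n/b_{k+1}$ queries below $v_{k+1}$. We claim that

$$\mathbb P^{i-1}(E_i\setminus A_i)\le\frac3{25k}\qquad(1\le i\le k). \tag{8}$$

Under $\mathbb P^{i-1}$ and given $T_{i-1}$, the digits in the subtree of $v_{i-1}$ are still independent and uniform. So a query below $v_i$ is a hit with probability at most $1/Q_{i-1}$. For $i<k$, it contributes to $N_i^*$ with probability at most $Q_{i+1}/Q_{i-1}$.

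By Markov's inequality, on $E_i$ the three requirements of $A_i$ fail with conditional probabilities at most

$$\frac{16n}{t\,b_iQ_{i-1}},\qquad\frac{16n}{b_{i+1}Q_{i-1}},\qquad\frac{16n}{t\,b_iQ_{i-1}}.$$

For $i=k$, the single requirement fails with conditional probability at most $16n/(b_{k+1}Q_{k-1})$. By (4), each of these numbers is at most $1/(25k)$. This proves (8).

**Step 3.** The event $E_i\setminus A_i$ is determined by $T_{i-1}$, the digits on the path to $v_i$, and the digits in the subtree of $v_i$. These digits belong to $\Theta_{i-1}$. We can therefore apply (6) with index $i-1$, and then (8):

$$\mathbb P(F_k^c)\le\sum_{i=1}^k\mathbb P(E_i^c)+\sum_{i=1}^k\mathbb P\big(F_{i-1}\cap(E_i\setminus A_i)\big)\le\sum_{i=1}^k\mathbb P(E_i^c)+\frac3{25}+\frac14.$$

Finally, average over the fixed leaf. If round $i$ has $n_i$ queries, the proportion of nodes of depth $j$ with more than $16n/b_j$ of these queries below them is at most $n_i/(16n)$. Since $\sum_in_i\le n$, the average of $\sum_i\mathbb P(E_i^c)$ is at most $1/8$. We conclude because $1/8+3/25+1/4<1/2$. ∎

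### 6.2 Proof of Theorem 1

The bound is trivial if $k>\sqrt n$ or if $n$ is bounded by a constant. We may thus assume that $m=n/k\ge t^{1+\gamma}$, so that the scales (2) are defined. By construction, $\mu(U_i)\le\rho_i$.

If $p=0$, all labels are correct. If $p>0$, Hoeffding's inequality shows that each majority label is wrong with probability at most $n^{-2}$. In both cases all the majority labels are correct, except on an event of probability at most $1/n\le\varepsilon$.

**Rounds $i<k$.** We use the classical bound for consistent hypotheses [2]. The error set of a bracket $B$ is

$$D_B=(B^-\setminus G)\cup(G\setminus B^+).$$

Let $\Delta_i$ be the largest value of $\mu(D_B\cap U_{i-1})$ among the $B\in\mathcal M_{\rho_i}$ for which $D_B$ contains no point drawn in round $i$. A bracket containing $G$ always has this property. When the majority labels are correct, the error committed in round $i$ is at most $\Delta_i$.

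Let $M=\lfloor m/t\rfloor\ge m/(2t)$. Given the past, a union bound yields

$$\mathbb P\big(\Delta_i>x\,\mu(U_{i-1})\big)\le\min\big(1,|\mathcal M_{\rho_i}|e^{-Mx}\big).$$

Integrating in $x$ and using (3),

$$\mathbb E\Delta_i\le\rho_{i-1}\frac{H\rho_i^{-1/\gamma}+1}{M}\le2(H+1)\varepsilon.$$

**Round $k$.** We use an exponential moment argument of the type found in [1]. Condition on the past, and put $M=\lfloor m\rfloor$ and $\lambda=1-2p$. For a candidate set $B$, let $d(B)=\mu(B\triangle G\mid U_{k-1})$. Let $V_B$ be its number of sample errors minus that of $G$.

A sample point outside $B\triangle G$ contributes 0 to $V_B$. A point inside contributes a sign $\xi$ with mean at least $\lambda$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{-\lambda\xi/2}\le1-\lambda^2/4$. It follows that

$$\mathbb E\exp\left(\frac{M\lambda^2}4d(B)-\frac\lambda2V_B\right)\le1.$$

Sum over the candidates and apply Jensen's inequality. The chosen set $\hat B$ satisfies

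$$\frac{M\lambda^2}4\,\mathbb E\,d(\hat B)\le\log|\mathcal M_\varepsilon|+\frac\lambda2\,\mathbb EV_{\hat B}.$$

Some candidate $B^*$ has $\mu(B^*\triangle G)\le\varepsilon$, and $\mathbb EV_{\hat B}\le\mathbb EV_{B^*}\le Md(B^*)$. Hence, by (3),

$$\mu(U_{k-1})\,\mathbb E\,d(\hat B)\le\frac{8H\rho_{k-1}\varepsilon^{-1/\gamma}}{\lambda^2m}+\frac{2\varepsilon}\lambda=\left(\frac{8H}{\lambda^2}+\frac2\lambda\right)\varepsilon.$$

The total risk is at most $Ck\varepsilon$. Since $\varepsilon=t^{a_k}(n/k)^{-e_k}\le CkL_n^{a_k}n^{-e_k}$, the theorem follows. ∎

### 6.3 Proof of Theorem 2

We embed the search problem of Lemma 1 in $\mathcal S(\alpha)$. Under Assumption 1 we take $\eta\equiv p$. Then $P_0$ and $P_1$ are the Bernoulli laws with parameters $p$ and $1-p$, and $\kappa<\infty$ when $p>0$.

**Choice of the parameters.** Use the scales (2) with $m=400\cdot2^dkn$. For (i), take $t=1$. For (ii), take $t=\lfloor c_0\log n\rfloor$, where $c_0\in(0,1)$ is chosen below and $n$ is large. Set

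$$r_j=\rho_j\quad(j<k),\qquad r_k=\sqrt{\rho_{k-1}\varepsilon},\qquad r_{k+1}=\varepsilon.$$

Let $s_j$ and $Q_j$ be the largest powers of two not exceeding $r_j^{-1/\alpha}$ and $r_j/\varepsilon$, respectively. Put $b_j=s_j^{d-1}$. Then $b_0=Q_{k+1}=1$, and

$$b_j\ge2^{1-d}r_j^{-1/\gamma},\qquad Q_j\ge r_j/(2\varepsilon).$$

By (3), $b_iQ_{i-1}\ge2^{-d}m/t$ for $1\le i<k$, and $b_{k+1}Q_{k-1}\ge2^{-d}m$. These are the two conditions of (4) that involve $n$. When $t=1$, the remaining condition $b_i\le b_{i+1}$ is clear.

In case (ii), $k$ is fixed and $R=n^{1/(1+\Gamma_k)+o(1)}$. So there is $c_1>0$, not depending on $c_0$, such that $Q_k$ and all the ratios $b_{j+1}/b_j$ exceed $n^{c_1}$ for large $n$. Choose $c_0$ with $c_0\log\kappa<c_1$. Then (4) and (5) hold for large $n$.

**Construction of the sets.** Put $K=2(k+1)$. The *core* of a cube is the concentric cube whose side is smaller by the factor $1-1/K$. Attach the cube $[0,1]^{d-1}$ to the root. For a node of depth $j\le k$, cut the core of its cube into $(s_{j+1}/s_j)^{d-1}$ equal cubes and attach these to its children. A cube of depth $j$ has side

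$$(1-1/K)^j/s_j\in[1/(2s_j),\,1/s_j].$$

For each node $v$ of depth $j$, choose a smooth function $\phi_v$ with values in $[0,1]$, supported in the interior of its cube and equal to 1 on the core. We can do so with derivatives of order $l\le\lceil\alpha\rceil$ bounded by $C(Ks_j)^l$. Let $h=\sigma\varepsilon$, with $\sigma\le1$ to be chosen, and define

$$g_1=h\sum_{j=0}^k\ \sum_{v\text{ of depth }j}Z_vQ_{j+1}\phi_v,\qquad g_2=g_1+h\sum_\ell\omega_\ell\phi_\ell.$$

The terms of a given depth $j\le k+1$ have disjoint supports and coefficients at most $hQ_j\le\sigma s_j^{-\alpha}$. With $r=\lceil\alpha\rceil-1$, the derivatives of their sum up to order $r$ are therefore bounded by $C\sigma K^r$. Between two points at distance $\delta$, a derivative of order $r$ varies by at most

$$C\sigma K^{r+1}s_j^{r-\alpha}\min(1,s_j\delta)\le C\sigma K^{r+1}\delta^{\alpha-r}.$$

There are $k+2$ depths. Hence $\sigma=c\,k^{-\lceil\alpha\rceil-1}$, with $c=c(d,\alpha)$ small, ensures that the set $G$ between $g_1$ and $g_2$ belongs to $\mathcal S(\alpha)$.

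**Reduction to Lemma 1.** The map $z\mapsto\langle z\rangle=\sum_jz_jQ_{j+1}$ is a bijection from digit sequences onto $\{0,\dots,Q_0-1\}$. To the site $(\ell,z)$ associate the region

$$D_{\ell,z}=\{(u,y):\ h\langle z\rangle\le y<h\langle z\rangle+h\phi_\ell(u)\}.$$

These regions are disjoint and lie in $[0,1]^d$. Each has volume at least $4^{1-d}h/b_{k+1}$. The cube of a leaf lies in the cores of all its strict ancestors, so $G$ is exactly the union of the regions of the positive sites.

A query in $D_{\ell,z}$ is thus a query at the site $(\ell,z)$. A query outside all the regions has law $P_0$ whatever the variables are, and can be simulated with private randomness. Lemma 1 applies: in expectation, at least $b_{k+1}/2$ marked sites are never queried.

Condition on the digits, the transcript and the private randomness. If the marked site of $\ell$ was not queried, then $\omega_\ell$ is still a fair bit. The expected error on its region is then half of the volume of that region. Therefore

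$$\mathbb E\,\mu(\hat G\triangle G)\ge4^{-d}h=4^{-d}\sigma\,t^{a_k}m^{-e_k}.$$

Since $e_k\le1$, we have $m^{-e_k}\ge c\,k^{-1}n^{-e_k}$. The two choices of $t$ give (i) and (ii). ∎

### 6.4 Proof of Corollary 2

For the first statement we may use noiseless labels and sets of $\mathcal S(\alpha)$. Take $g_1=0$, and let $g_2$ be a sum of between $2n$ and $Cn$ disjoint bumps on a regular grid, of height $cn^{-\gamma}$, multiplied by independent fair bits. At least half of the bumps receive no query, so the risk is at least $cn^{-\gamma}$.

Next let $G$ be uniform among the $4n$ horizontal slabs of thickness $1/(4n)$. With probability at least $3/4$, no query falls in $G$. The set $G$ is then conditionally uniform among at least $3n$ slabs, and the conditional risk is at least $1/(4n)$. The two bounds together give $cn^{-e_\infty}$.

We have

$$e_\infty-e_k=\begin{cases}(1-\gamma)\gamma^{k+1}/(1-\gamma^{k+1})&\text{if }\gamma<1,\\ 1/(k+1)&\text{if }\gamma=1,\\ (\gamma-1)/(\gamma^{k+1}-1)&\text{if }\gamma>1.\end{cases} \tag{9}$$

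For $\gamma\ne1$ this is of order $\exp(-k|\log\gamma|)$. By Theorem 1,

$$n^{e_\infty}\mathcal R_k(n,\mathcal C)\le Ck^2\,n^{e_\infty-e_k}\log n.$$

The right side is $o(\log^4n)$ for $k=\lceil\log\log n/|\log\gamma|\rceil$ if $\gamma\ne1$, and for $k=\lceil\log n/\log\log n\rceil$ if $\gamma=1$. This gives the upper bounds on $k^*$.

In particular, $k^*\le\log n$ for large $n$. Theorem 2(i) then implies $n^{e_\infty-e_{k^*}}\le(\log n)^C$, that is,

$$e_\infty-e_{k^*}\le C\,\frac{\log\log n}{\log n}.$$

By (9), this gives the lower bounds on $k^*$. ∎

### 6.5 Proof of Theorem 3

The indicators of the sets of $\mathcal S(1)$ belong to $PC(\beta)$, and the set $\hat G=\{\hat f>1/2\}$ satisfies $\mu(\hat G\triangle G)\le4\|\hat f-1_G\|_2^2$. The lower bound is therefore Theorem 2(ii) with $P_0=N(0,1)$ and $P_1=N(1,1)$. We turn to the upper bound.

**A one-round test.** Let $D$ be a cube, $\mu_D$ the uniform law on $D$, and $\tau\in[1/n,1]$. Put $J=\lceil\log_4(1/\tau)\rceil$ and $u=\lceil6\log n\rceil$. We trade the number of points against their precision, following an idea of Levin [14].

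For each $q=0,\dots,J$, draw $u4^{J-q}$ points from $\mu_D$ and query each one $u4^q$ times. Form the interval of radius $2^{-q}$ around each average. If all these intervals have a common point $a\in[-1,1]$, return $a$. Otherwise declare $D$ *mixed*. The test uses at most $C\tau^{-1}\log^3n$ queries.

Call the test *correct* if the following two properties hold.

- Every interval contains the value of $f$ at its point.
- For every $q$, the set on which $f$ lies outside the interval spanned by its values at the points of level $q$ has $\mu_D$-measure at most $2\cdot4^{q-J}$.

The first property fails with probability at most $2e^{-u/2}\le2n^{-3}$ for each point. The second fails with probability at most $2(1-4^{q-J})^{u4^{J-q}}\le2e^{-u}$ for each $q$.

A correct test never declares mixed a cube on which $f$ is constant. If it returns $a$, then $|f-a|\le2^{1-q}$ at the points of level $q$, and so $\mu_D(|f-a|>2^{1-q})\le2\cdot4^{q-J}$. Since $|f-a|\le2$, we get

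$$\int(f-a)^2\,d\mu_D\le4^{1-J}+\sum_{q=1}^J4^{2-q}\cdot2\cdot4^{q-J}\le C\tau\log n. \tag{10}$$

**The procedure.** Use the scales (2) with $t=1$ and $m=c_2n/\log^3n$, where $c_2$ is a small constant. Put $j_i=\lfloor\log_2(1/\rho_i)\rfloor$, and $\tau_j=\varepsilon2^j$ for $j\le j_k$. Then $\tau_j\in[1/n,1]$.

Declare $[0,1]^d$ mixed. In round $i$, test every dyadic cube of depth $j\in(j_{i-1},j_i]$ that lies in a mixed cube of depth $j_{i-1}$, with tolerance $\tau_j$. If a round would exceed the budget, stop and output 0. Otherwise, let $\hat f(x)$ be the value returned by the largest tested cube that contains $x$ and is not mixed. Put $\hat f(x)=0$ if there is no such cube.

At most $n$ points are drawn, so all the tests performed are correct with probability at least $1-4n^{-2}$. On that event, the mixed cubes of depth $j$ have total volume at most $\beta2^{-j}$. By (3), round $i$ then needs at most

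$$\sum_{j\le j_i}\beta2^{-j_{i-1}}2^{jd}\,C\tau_j^{-1}\log^3n\le C\,\frac{\rho_{i-1}\rho_i^{1-d}}{\varepsilon}\log^3n=Cc_2n$$

queries. For $c_2$ small enough, the procedure therefore does not stop early on this event.

A cube whose returned value is used has a mixed parent. The points that receive no value lie in mixed cubes of depth $j_k$. By (10), on the same event,

$$\|\hat f-f\|_2^2\le\sum_{j=1}^{j_k}\beta2^{1-j}\,C\tau_j\log n+\beta2^{-j_k}\le C\varepsilon\log^2n\le Cn^{-e_k}\log^5n.$$

The complementary event adds at most $16n^{-2}$ to the risk. ∎

## References

[1] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[3] R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

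[4] R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *Advances in Neural Information Processing Systems*, 2005. Also Technical Report ECE-05-3, University of Wisconsin–Madison.

[5] G. Dasarathy, R. Nowak and X. Zhu. S²: an efficient graph based active learning algorithm with application to nonparametric classification. *Conference on Learning Theory*, 2015. arXiv:1506.08760.

[6] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *Advances in Neural Information Processing Systems*, 2019.

[7] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57, 2011.

[8] Yu. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

[9] E. Kolaczyk, J. Ju and S. Gopal. Multiscale, multigranular statistical image segmentation. *Journal of the American Statistical Association*, 100, 2005.

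[10] A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

[11] A. Korostelev. On minimax rates of convergence in image models under sequential design. *Statistics and Probability Letters*, 43, 1999.

[12] A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

[13] Y. Lan, M. Banerjee and G. Michailidis. Change-point estimation under adaptive sampling. *Annals of Statistics*, 37, 2009.

[14] L. Levin. One way functions and pseudorandom generators. *Combinatorica*, 7, 1987.

[15] P. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57, 1998.

[16] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

[17] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52, 2006.

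[18] C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. *Advances in Neural Information Processing Systems*, 2014.
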